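# The sharp convergence exponent of the inexact splitting method for subspace segmentation with a dictionary of given rank

Claude

*Autonomous unpublished manuscript*

**Abstract**
Low-rank representation segments data lying near a union of subspaces by solving a nuclear norm program. For incomplete and noisy observations, Liang, Bai and Lin solve this program by an inexact splitting method and prove convergence without a rate. We work under their step size conditions, with a positive noise level and an eventually constant penalty. We first show that the iterates converge at the rate $O(k^{-1/(2^r-2)})$ on every instance with a positive optimal value and a dictionary of rank $r\ge2$. Then, for every $r\ge 2$ and every admissible choice of the parameters, we construct an instance of size $4r\times r$ on which the method, started from zero, has exactly this rate. Moreover, if the weight of the sparse term is small enough, the rate is attained with a $4r\times 2r$ data matrix as its own dictionary. Finally, the same argument shows that the known rate of alternating projections for semidefinite feasibility is attained for every positive singularity degree.

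**Keywords** Subspace segmentation · Low-rank representation · Splitting method · Convergence rate · Singularity degree

**Mathematics Subject Classification** 65K05 · 90C22 · 90C25

## 1 Introduction

Many collections of images and motion trajectories lie close to a few low-dimensional subspaces, and subspace segmentation seeks to group the points accordingly. The low-rank representation of Liu et al. [11] expresses the data $X\in\mathbb R^{m\times n}$ in a dictionary $A\in\mathbb R^{m\times d}$ by solving

$$\text{(P1)}\qquad \min_{Z,E}\ \|Z\|_*+\lambda\|E\|_1\quad\text{s.t. } X=AZ+E.$$

Spectral clustering is then applied to an affinity matrix built from $Z$. Liang, Bai and Lin [10] allow dense noise of level $\delta>0$ and observe only the entries in a set $\Omega$:

$$\text{(P2)}\qquad \min_{Z,E}\ \|Z\|_*+\lambda\|E\|_1\quad\text{s.t. } \|P_\Omega(X-AZ-E)\|_F\le\delta.$$

Here $\lambda>0$, and $P_\Omega$ sets the entries outside $\Omega$ to zero. Building on [7,16], they develop an inexact splitting method (ISM) for (P2) and prove that its iterates converge. We ask which rate can be added to this theorem. The instance is kept fixed while the number of iterations grows.

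**Definition 1** (*Exact order*) A sequence $\{Z^k\}$ converges to $Z^*$ with exact order $k^{-a}$ if there are $c_1,c_2>0$ such that $c_1k^{-a}\le\|Z^k-Z^*\|_F\le c_2k^{-a}$ for all large $k$.

Earlier work falls into three groups. The first gives lower bounds for splitting methods on general convex problems. The examples of Davis and Yin [4] are infinite-dimensional, and those of Chen et al. [3] change with the number of iterations. The second gives local linear convergence under regularity assumptions such as strict complementarity [5,9,17]. Zhou and So [17] also show that the Lipschitz error bound for nuclear norm regularization can fail without such an assumption.

The third group is closest to this paper. Sturm [14] proved Hölder error bounds for linear matrix inequalities in terms of the singularity degree $\ell$, the least number of facial reduction steps. He showed by a chain of squarings that the exponent can be exponentially small, and Tanigawa [15] found large singularity degrees in semidefinite matrix completion. Such error bounds yield upper bounds on convergence rates [2]. In particular, Drusvyatskiy et al. [6] obtained the rate $O(k^{-1/(2^{\ell+1}-2)})$ for alternating projections, and Ochiai et al. [13] showed that it is attained for $\ell=2$. However, a poor error bound does not by itself produce a slow trajectory, since the iterates may avoid the points where the bound is poor.

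In this paper, we determine the worst-case exponent of ISM in terms of $r=\operatorname{rank}A\ge2$. We assume the step size conditions of [10] and an eventually constant penalty, as in their algorithm. We first prove the rate $O(k^{-1/(2^r-2)})$ whenever $0<\delta<\|P_\Omega(X)\|_F$ (Theorem 1). We then construct, for any given parameters, an instance on which the iterates started from zero have exact order $k^{-1/(2^r-2)}$ (Theorem 2). Reaching a small accuracy $\epsilon$ on this instance takes on the order of $\epsilon^{-(2^r-2)}$ iterations. Consequently, no polynomial rate for the iterates holds on all instances. For small $\lambda$ the example can be realized with $A=X$, the choice made in the experiments of [10]. Finally, we show that the rate of [6] is attained for every $\ell\ge1$ (Theorem 3).

The upper bound follows the approach of [2,6,14]. The lower bound adapts Sturm's chain so that each constraint involves only one column of $Z$. It also needs a criterion that keeps a trajectory slow at all scales, and a choice of data that steers the zero starting point into the slow region.

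Section 2 collects error bounds. Section 3 recalls ISM and derives a descent inequality. The upper bound is proved in Sect. 4 and the lower bounds in Sect. 5. Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|_*$, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the nuclear, spectral, Frobenius and entrywise $l_1$ norms. The symmetric matrices of order $q$ form $\mathbb S^q$, and the positive semidefinite ones form $\mathbb S^q_+$. The coordinate vectors are $e_j$, the vector of ones is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^{\mathrm T}$. The three lemmas below are known in essence. We prove the last two in the form that we need.

**Lemma 1** [8] *If $\mathcal Q=\{z:Gz\le g\}$ is nonempty, there is a constant $C$ such that $\operatorname{dist}(z,\mathcal Q)\le C\|\max\{Gz-g,0\}\|$ for all $z$.*

**Lemma 2** (cf. [12,14]) *Let $\mathcal Q$ be a polyhedron, let $\mathcal S$ be an affine map into $\mathbb S^q$, and let $\mathcal C=\{z\in\mathcal Q:\mathcal S(z)\succeq0\}$ be nonempty. Let $\ell\ge0$ be an integer such that $q\le\ell+1$, or $\operatorname{rank}\mathcal S(z)\ge q-\ell$ for some $z\in\mathcal C$. Then, on every bounded set,*

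$$\operatorname{dist}(z,\mathcal C)=O(\varepsilon^{2^{-\ell}}),\qquad \varepsilon=\operatorname{dist}(z,\mathcal Q)+\operatorname{dist}(\mathcal S(z),\mathbb S^q_+).$$

*Proof* After projecting onto $\mathcal Q$ and enlarging $\varepsilon$ by a constant factor, we may assume that $z\in\mathcal Q$ and $\mathcal S(z)+\varepsilon I\succeq0$. If $q\le1$, Lemma 1 gives the bound $O(\varepsilon)$. If $\mathcal S(z_0)\succeq cI$ for some $z_0\in\mathcal Q$ and $c>0$, the point $(cz+\varepsilon z_0)/(c+\varepsilon)\in\mathcal C$ gives the same bound. These cases cover $\ell=0$, and we proceed by induction on $\ell$.

In the remaining case, separation gives a nonzero $H\succeq0$ with $\langle H,\mathcal S(\cdot)\rangle\le0$ on $\mathcal Q$. Let $h$ be a unit eigenvector of $H$ with a positive eigenvalue. Then $h^{\mathrm T}(\mathcal S(z)+\varepsilon I)h=O(\varepsilon)$, and hence $\mathcal S(z)h=O(\varepsilon^{1/2})$. Therefore $\mathcal C$ lies in $\mathcal Q'=\{z'\in\mathcal Q:\mathcal S(z')h=0\}$, and $\operatorname{dist}(z,\mathcal Q')=O(\varepsilon^{1/2})$ by Lemma 1. The polyhedron $\mathcal Q'$ and the compression of $\mathcal S$ to $h^\perp$ define the same set $\mathcal C$, and they satisfy the hypothesis with $\ell-1$. The induction hypothesis gives the assertion. □

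**Lemma 3** *Let $\|\Xi\|_2\le1$, and let the columns of $U$ and $V$ be the $q$ pairs of singular vectors of $\Xi$ with singular value one. There is a constant $C$ such that every $Z$ admits $S\in\mathbb S^q_+$ with*

$$\|Z-USV^{\mathrm T}\|_F^2\le C\|Z\|_*\big(\|Z\|_*-\langle\Xi,Z\rangle\big).$$

*In particular, $\Xi\in\partial\|Z\|_*$ if and only if $Z=USV^{\mathrm T}$ for some $S\succeq0$.*

*Proof* The quadratic form $\frac12(\|a\|^2+\|b\|^2)-a^{\mathrm T}\Xi b$ is positive semidefinite, and its kernel consists of the pairs $(Uz,Vz)$. For unit vectors $a,b$, projection onto this kernel gives $z$ with $\|z\|\le1$ and

$$\|ab^{\mathrm T}-Uzz^{\mathrm T}V^{\mathrm T}\|_F\le\|a-Uz\|+\|b-Vz\|\le\sqrt{C(1-a^{\mathrm T}\Xi b)}.$$

Apply this to each term of the singular value decomposition of $Z$, and use the Cauchy–Schwarz inequality. □

## 3 The inexact splitting method

We first write the model in a compact form, and then derive the inequality on which both bounds rest.

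### 3.1 Reformulation and optimality

Let $M=P_\Omega(X)$ and $\mathscr F=\{F:\|F\|_F\le\delta\}$. For $x=(E,Z)$, put

$$f(x)=\|Z\|_*+\lambda\|P_\Omega(E)\|_1,\qquad Bx=E+AZ.$$

By [10, Theorem 1], a solution of

$$\text{(P3)}\qquad\min_{x,F}\ f(x)\quad\text{s.t. } Bx+F=M,\quad F\in\mathscr F$$

yields the solution $(Z,P_\Omega(E))$ of (P2). We assume $0<\delta<\|M\|_F$. The second inequality says exactly that the optimal value $f^*$ is positive.

The feasible sublevel sets of (P3) are compact and $B$ is onto, so solutions and multipliers exist. Every solution $(x^*,F^*)$ and every multiplier $\Lambda^*$ satisfy

$$A^{\mathrm T}\Lambda^*\in\partial\|Z^*\|_*,\qquad\Lambda^*\in\lambda\,\partial\|P_\Omega(\cdot)\|_1(E^*),\qquad\langle\Lambda^*,F^*-F\rangle\ge0\quad\forall F\in\mathscr F.\tag{1}$$

Conversely, a feasible point satisfying (1) is optimal. Since $f$ is a seminorm,

$$f^*=\langle\Lambda^*,Bx^*\rangle=\langle\Lambda^*,M-F^*\rangle.\tag{2}$$

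Thus $\Lambda^*\ne0$ and $F^*=\delta\Lambda^*/\|\Lambda^*\|_F$. Together with (2), this shows that $F^*$ and $\Lambda^*$ are unique. It also gives

$$\|F-F^*\|_F^2\le\frac{2\delta}{\|\Lambda^*\|_F}\langle\Lambda^*,F^*-F\rangle\qquad\forall F\in\mathscr F.\tag{3}$$

### 3.2 The iteration and a descent inequality

As in [10, Theorem 4], let $\eta>2$ and $0<\tau\|A\|_2^2<1$. We give the space of $x=(E,Z)$ the Euclidean norm

$$\|x\|^2=\eta\|E\|_F^2+\frac\eta\tau\|Z\|_F^2.$$

The adjoint of $B$ is then $B^*\Lambda=(\Lambda/\eta,\tau A^{\mathrm T}\Lambda/\eta)$. All eigenvalues of $BB^*=(I+\tau AA^{\mathrm T})/\eta$ lie in $(0,1)$. In this notation, the method of [10] without its stopping test reads as follows.

**Algorithm 1: ISM for (P3)**

**Input** $x^0$, $\Lambda^0$, and penalties $\rho_k>0$ that equal a constant $\rho$ for all large $k$.

**for** $k=0,1,\dots$ **do**

- Step 1: let $F^{k+1}$ be the projection of $M-Bx^k+\Lambda^k/\rho_k$ onto $\mathscr F$;
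- Step 2: $\widetilde\Lambda^k=\Lambda^k-\rho_k(Bx^k+F^{k+1}-M)$;
- Step 3: $x^{k+1}=\arg\min_x\ f(x)+\frac{\rho_k}2\|x-x^k-B^*\widetilde\Lambda^k/\rho_k\|^2$;
- Step 4: $\Lambda^{k+1}=\widetilde\Lambda^k-\rho_kB(x^{k+1}-x^k)$.

**Remark 1** Step 3 separates into the soft thresholding of $E$ and the linearized singular value thresholding of $Z$. In [10], $x^0=0$, $\Lambda^0=0$, $\eta=2.01$, $\tau=0.99/\|A\|_2^2$ and $\rho_{k+1}=\min\{10^6,1.1\rho_k\}$.

Unless stated otherwise, $k$ is so large that the penalty has become constant. Put

$$t=1/\rho,\qquad\nu^k=(x^k,t\Lambda^k),\qquad\|\nu^k\|^2=\|x^k\|^2+t^2\|\Lambda^k\|_F^2.$$

Let $\Delta$ denote the change from step $k$ to step $k+1$. The residual is

$$W^k=Bx^{k+1}+F^{k+1}-M=-t\Delta\Lambda.$$

Step 3 gives $\xi^k=B^*\widetilde\Lambda^k-\rho\Delta x\in\partial f(x^{k+1})$. Explicitly, $\langle\xi^k,x\rangle=\langle\Theta^k,E\rangle+\langle\Xi^k,Z\rangle$, where

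$$\Theta^k=\widetilde\Lambda^k-\rho\eta\Delta E,\qquad\Xi^k=A^{\mathrm T}\widetilde\Lambda^k-\frac{\rho\eta}\tau\Delta Z.\tag{4}$$

Here $\|\Xi^k\|_2\le1$, and $\Theta^k$ vanishes outside $\Omega$ and has entries in $[-\lambda,\lambda]$. We define

$$\begin{aligned}
g_k&=\big[\|Z^{k+1}\|_*-\langle A^{\mathrm T}\Lambda^*,Z^{k+1}\rangle\big]+\big[\lambda\|P_\Omega(E^{k+1})\|_1-\langle\Lambda^*,E^{k+1}\rangle\big]+\big[\langle\Lambda^*,F^*-F^{k+1}\rangle\big],\\
g_k'(x)&=\big[\|Z\|_*-\langle\Xi^k,Z\rangle\big]+\big[\lambda\|P_\Omega(E)\|_1-\langle\Theta^k,E\rangle\big].
\end{aligned}$$

All five brackets are nonnegative. The next lemma is the usual contraction estimate (cf. [7] and [10, Lemma 4]), with these terms retained and with any feasible comparison point.

**Lemma 4** *Let $(x,F)$ be feasible for (P3), and let $\nu=(x,t\Lambda^*)$. Then*

$$\|\nu^k-\nu\|^2-\|\nu^{k+1}-\nu\|^2\ge(1-\|B\|)\|\Delta\nu\|^2+2t\big(g_k+g_k'(x)\big)-2t\big(f(x)-f^*\big).\tag{5}$$

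*Proof* Since $B(x^{k+1}-x)+F^{k+1}-F=W^k$, we have

$$\begin{aligned}
&2t\big[\langle\xi^k,x^{k+1}-x\rangle+\langle\widetilde\Lambda^k,F^{k+1}-F\rangle-\langle\Lambda^*,W^k\rangle\big]\\
&\quad=-2\langle\Delta x,x^{k+1}-x\rangle+2t\langle\widetilde\Lambda^k-\Lambda^*,W^k\rangle\\
&\quad=\|\nu^k-\nu\|^2-\|\nu^{k+1}-\nu\|^2-\|\Delta\nu\|^2+2\langle B\Delta x,W^k\rangle.
\end{aligned}$$

The last equality uses $\widetilde\Lambda^k=\Lambda^{k+1}+\rho B\Delta x$. The final inner product satisfies $2\langle B\Delta x,W^k\rangle\le\|B\|\|\Delta\nu\|^2$.

On the left side, $\langle\widetilde\Lambda^k,F^{k+1}-F\rangle\ge0$ by Steps 1 and 2. Moreover, $\langle\xi^k,x^{k+1}\rangle=f(x^{k+1})$ and $\langle\xi^k,x\rangle=f(x)-g_k'(x)$. Finally, (2) gives $f(x^{k+1})-\langle\Lambda^*,W^k\rangle=f^*+g_k$. Combining these facts proves (5). □

Let $\mathscr V^*$ be the set of points $(x^*,t\Lambda^*)$ with $x^*$ optimal, and put

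$$R_k=\operatorname{dist}(\nu^k,\mathscr V^*),\qquad\varepsilon_k=\sqrt{(R_k^2-R_{k+1}^2)/t}.$$

By (5), the distance from $\nu^k$ to each point of $\mathscr V^*$ is nonincreasing. Applying (5) at the point $(x^*,t\Lambda^*)$ nearest to $\nu^k$, we obtain

$$(1-\|B\|)\|\Delta\nu\|^2\le t\varepsilon_k^2,\qquad g_k+g_k'(x^*)\le\varepsilon_k^2.\tag{6}$$

## 4 Convergence rate analysis

Let $q$ be the number of singular values of $A^{\mathrm T}\Lambda^*$ equal to one, and let $r^*$ be the largest rank of an optimal $Z$. Define

$$\ell=\max\big\{0,\ q-\max\{1,r^*\}\big\}.$$

In particular, $\ell=0$ under the strict complementarity condition $r^*=q$.

**Theorem 1** *Let $0<\delta<\|M\|_F$, $\eta>2$ and $0<\tau\|A\|_2^2<1$. From any starting point, the iterates $(E^k,Z^k,F^k,\Lambda^k)$ of Algorithm 1 converge to a solution of (P3) and its multiplier. The convergence is R-linear if $\ell=0$, and the error is $O(k^{-1/(2^{\ell+1}-2)})$ if $\ell\ge1$. In particular, the error is $O(k^{-1/(2^r-2)})$ if $\operatorname{rank}A=r\ge2$.*

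*Proof* The iterates are bounded by (5). We write $\varepsilon=\varepsilon_k$, and all constants are independent of $k$. We establish two claims.

1. $\Lambda^{k+1}=\Lambda^*+O(\varepsilon)$.
2. The distance from $x^{k+1}$ to the set of optimal $x$ is $O(\varepsilon^{2^{-\ell}})$.

By (3) and (6), $F^{k+1}=F^*+O(\varepsilon)$. Steps 1 and 2 give $\delta\widetilde\Lambda^k=\|\widetilde\Lambda^k\|_FF^{k+1}$. Hence $\widetilde\Lambda^k=\gamma\Lambda^*+O(\varepsilon)$ with $\gamma=\|\widetilde\Lambda^k\|_F/\|\Lambda^*\|_F$. For the point $x^*$ in (6), identity (2) yields

$$\gamma f^*=\langle\widetilde\Lambda^k,Bx^*\rangle+O(\varepsilon)=\langle\xi^k,x^*\rangle+O(\varepsilon)=f^*+O(\varepsilon).$$

Since $f^*>0$, we get $\gamma=1+O(\varepsilon)$. The first claim now follows from Step 4.

Let $U,V$ be as in Lemma 3 for $\Xi=A^{\mathrm T}\Lambda^*$. By (1), the optimal $x$ are the pairs $(E,USV^{\mathrm T})$ such that $S\succeq0$ and $(E,S)$ belongs to the polyhedron

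$$\mathcal Q=\big\{(E,S):\ E+AUSV^{\mathrm T}=M-F^*,\ \ \lambda\|P_\Omega(E)\|_1\le\langle\Lambda^*,E\rangle\big\}.$$

Lemma 3 and (6) give $S\succeq0$ with $Z^{k+1}=USV^{\mathrm T}+O(\varepsilon)$. By (6), the pair $(E^{k+1},S)$ violates the constraints of $\mathcal Q$ by $O(\varepsilon)$. Lemmas 1 and 2 prove the second claim.

Put $p=2^{\ell+1}$. The claims give $R_k\le R_{k+1}+\|\Delta\nu\|=O(\varepsilon^{2/p})$, that is,

$$R_k^p\le C(R_k^2-R_{k+1}^2).$$

For $p=2$, this is linear convergence of $R_k$. For $p>2$ and $R_{k+1}>0$, convexity of $a\mapsto a^{1-p/2}$ gives $R_{k+1}^{2-p}-R_k^{2-p}\ge(p/2-1)/C$. Thus $R_k=O(k^{-1/(p-2)})$.

By (5), $\|\nu^l-\nu^k\|\le2R_k$ for all $l\ge k$. Hence $\nu^k$ converges to a point of $\mathscr V^*$ at the same rate. Also $F^{k+1}-F^*=O(\varepsilon_k)=O(R_k)$. The last assertion follows from $q\le\operatorname{rank}A$. □

## 5 Worst-case examples

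We now show that the exponent in Theorem 1 cannot be improved. Throughout this section, $r\ge2$ and $p=2^r$.

### 5.1 A criterion for slow convergence

The following lemma does not refer to a particular method. Its first condition says that the sequence can move away from a certain curve only slowly. Its second condition says that slow progress forces the sequence toward the tangent line of that curve.

**Lemma 5** *Let $C_0\ge1$ and $0<t\le1$. In a Euclidean space, let $v$ be a unit vector, $\{z^k\}_{k\ge0}$ a sequence, and $\zeta(s)$, $|s|\le1/C_0$, a curve. Suppose that, for all $k$ and $s$,*

$$\|\zeta(s)-sv\|\le C_0s^2,\qquad\|z^{k+1}-\zeta(s)\|^2\le\|z^k-\zeta(s)\|^2+C_0t|s|^p,\tag{7}$$

$$t\operatorname{dist}(z^{k+1},\mathbb Rv)^{p/2}\le C_0\big(\|z^k\|^2-\|z^{k+1}\|^2\big).\tag{8}$$

*Suppose also that*

$$0<\|z^0\|\le\frac1{512C_0},\qquad\operatorname{dist}(z^0,\mathbb Rv)\le\frac{\|z^0\|}{16}.\tag{9}$$

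*Then for every large $k$ there is $s_k$ with*

$$\|z^k-s_kv\|\le\frac{|s_k|}4,\qquad|s_k|\ge\frac13(256\,C_0tk)^{-1/(p-2)}.$$

*Proof* By (8), $\|z^k\|$ is nonincreasing. Call $k$ *aligned* if $z^k$ satisfies (9) in place of $z^0$. For an aligned $k$, put $R=\|z^k\|$ and $s=\langle z^k,v\rangle$. Then $0.99R\le|s|\le R$ and $\|z^k-\zeta(s)\|\le R/8$. Let

$$N=\left\lfloor\frac{R^{2-p}}{64C_0t}\right\rfloor\ge\frac{R^{2-p}}{128C_0t}.$$

For $0\le j\le N$, (7) gives $\|z^{k+j}-\zeta(s)\|^2\le R^2/32$. Hence

$$\|z^{k+j}-sv\|\le\Big(\frac{\sqrt2}8+\frac1{16}\Big)R\le\frac{|s|}4,\qquad\|z^{k+j}\|\ge\frac R2.\tag{10}$$

Some $j\in(N/2,N]$ satisfies $\|z^{k+j-1}\|^2-\|z^{k+j}\|^2\le2R^2/N$. For this $j$, (8) and $p\ge4$ yield

$$\operatorname{dist}(z^{k+j},\mathbb Rv)\le(256C_0^2R^p)^{2/p}\le16C_0R^2\le\frac R{32}.$$

Thus $k+j$ is aligned.

Repeating this step gives aligned indices $0=k_0<k_1<\cdots$ with

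$$\|z^{k_{i+1}}\|\ge\frac12\|z^{k_i}\|,\qquad k_{i+1}-k_i\ge\frac{\|z^{k_i}\|^{2-p}}{256C_0t}.$$

For $k_i\le k<k_{i+1}$ and $i\ge1$, take $s_k=\langle z^{k_i},v\rangle$. The first assertion is (10). The second follows from $|s_k|\ge\|z^{k_{i-1}}\|/3$ and $k\ge k_i-k_{i-1}$. □

### 5.2 A chain of column constraints

An observed entry constrains only one column of $Z$, so we need a chain of squarings with this structure. Let $j'=j+1$ for $j<r$, and let $j'=r-1$ for $j=r$. Define $u_j\in\mathbb R^r$ by

$$u_j=(1-\gamma_j)e_j+\gamma_je_{j'},\qquad\gamma_1=\dots=\gamma_{r-2}=2,\quad\gamma_{r-1}=3,\quad\gamma_r=-1.$$

Since $u_j^{\mathrm T}\mathbf 1=1$, the matrix $J$ satisfies

$$u_j^{\mathrm T}Ze_j=1,\qquad j=1,\dots,r.\tag{11}$$

Let $\dot\alpha=e_1$ if $r\ge3$ and $\dot\alpha=(1,\frac13)^{\mathrm T}$ if $r=2$. Put $D=\dot\alpha\mathbf 1^{\mathrm T}+\mathbf 1\dot\alpha^{\mathrm T}$.

**Lemma 6** (a) *For small $|s|$ there are vectors $\alpha(s)=\mathbf 1+s\dot\alpha+O(s^2)$ and $\beta(s)=\alpha(s)+O(|s|^{p/2})$ such that $Z(s)=\alpha(s)\beta(s)^{\mathrm T}$ satisfies (11). Moreover,*

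$$Z(s)=J+sD+O(s^2),\qquad\|Z(s)\|_*-\operatorname{tr}Z(s)=O(|s|^p).$$

(b) *For $S$ in a bounded subset of $\mathbb S^r_+$, let $\varepsilon=\max_j|u_j^{\mathrm T}Se_j-1|$. Then*

$$\|S-J\|_F=O(\varepsilon^{2/p}),\qquad\operatorname{dist}(S-J,\mathbb RD)=O(\varepsilon^{4/p}).$$

*Proof* (a) We use Heron's iteration for the square root of one. Put

$$\alpha_1=1+s,\qquad\alpha_{j+1}=\tfrac12(\alpha_j+1/\alpha_j)\quad(j\le r-2),\qquad\alpha_r=1+h/3,$$

where $h=\alpha_{r-1}-1$. Each Heron step satisfies $\alpha_{j+1}-1=(\alpha_j-1)^2/(2\alpha_j)$, so $h=O(|s|^{p/4})$. The product $\alpha_j\,u_j^{\mathrm T}\alpha$ equals $1$ for $j\le r-2$, $1-h^2$ for $j=r-1$, and $1-h^2/9$ for $j=r$. Thus $\beta_j=1/(u_j^{\mathrm T}\alpha)$ has the stated properties. Finally,

$$\|Z(s)\|_*-\operatorname{tr}Z(s)=\|\alpha\|\|\beta\|-\alpha^{\mathrm T}\beta\le\tfrac12\|\alpha-\beta\|^2=O(|s|^p).$$

(b) Let $S$ be the Gram matrix of $z_1,\dots,z_r$. Then

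$$\begin{aligned}
u_r^{\mathrm T}Se_r-u_{r-1}^{\mathrm T}Se_{r-1}&=2\|z_r-z_{r-1}\|^2,\\
u_j^{\mathrm T}Se_j&=\|z_j\|^2+\gamma_j\langle z_j,z_{j+1}-z_j\rangle&&(j\le r-1),\\
u_j^{\mathrm T}Se_j&=\|z_{j+1}\|^2-\|z_{j+1}-z_j\|^2&&(j\le r-2).
\end{aligned}$$

Starting from the first identity and using the other two in turn, we obtain

$$\|z_{j+1}-z_j\|+\big|\|z_j\|^2-1\big|=O(\varepsilon^{2^{j-r}}),\qquad j=r-1,\dots,1.$$

This proves the first estimate.

If $r\ge3$, it also gives $S_{ij}=1+O(\varepsilon^{4/p})$ and $S_{1j}=S_{12}+O(\varepsilon^{4/p})$ for $i,j\ge2$. The first constraint gives $S_{11}=2S_{12}-1+O(\varepsilon)$. Hence $S=J+(S_{12}-1)D+O(\varepsilon^{4/p})$. If $r=2$, the symmetric solutions of (11) form the line $J+\mathbb RD$, so the distance is $O(\varepsilon)$. □

### 5.3 Construction of the data

We first construct a normalized instance with $\|A\|_2=1$. Each column has three observed entries. One imposes its constraint in (11). The other two contribute the term $-\operatorname{tr}Z$ to the objective near the solution. They also let us prescribe $A^{\mathrm T}M$, which governs the early iterations.

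Fix $\tau\in(0,1)$. Given a small $\sigma>0$ and a target $\bar Z$ close to $J$, put $K=2(1+1/\tau)/\sigma^2$ and

$$\begin{aligned}
w_j&=e_j+(1-1/\gamma_j)e_{j'},& L_j&=\tfrac23K\,\mathbf 1^{\mathrm T}w_j,& y_j&=\mathbf 1+L_jw_j,\\
c_j&=K\bar Ze_j-2u_j-(1+L_j)e_j,& h_j&=c_j\big/\sqrt{c_j^{\mathrm T}y_j}.
\end{aligned}$$

Note that $u_j^{\mathrm T}w_j=0$ and $e_j^{\mathrm T}w_j=1$. Also $\mathbf 1^{\mathrm T}w_j\ge\frac32$, so $L_j\ge K$.

Let $A_0\in\mathbb R^{3r\times r}$ have the rows

$$\sigma u_j^{\mathrm T},\qquad\tfrac\sigma2(e_j+h_j)^{\mathrm T},\qquad\tfrac\sigma2(e_j-h_j)^{\mathrm T},\qquad j=1,\dots,r.\tag{12}$$

Define

$$A=\begin{pmatrix}A_0\\(I-A_0^{\mathrm T}A_0)^{1/2}\end{pmatrix},\qquad Z_0=[y_1,\dots,y_r],\qquad X=AZ_0.$$

In column $j$, the set $\Omega$ consists of the three rows in (12) with index $j$. We label these entries $(j,0)$, $(j,+)$ and $(j,-)$.

**Lemma 7** *There are $\sigma\in(0,\frac14]$ and a neighborhood $\mathcal N$ of $J$ such that, for every $\bar Z\in\mathcal N$, the instance is well defined and*

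$$A^{\mathrm T}A=I,\qquad A^{\mathrm T}M=(1+1/\tau)\bar Z.\tag{13}$$

*For $\lambda=1/\sigma$ and $0<\delta\le1$, (P3) has a unique solution. It satisfies $Z^*=J$, $E^*_{j,0}=F^*_{j,0}=0$ and $E^*_{j,\pm}\ge1$. The multiplier equals $\lambda$ at the entries $(j,\pm)$ and zero elsewhere, and $A^{\mathrm T}\Lambda^*=I$.*

*Proof* As $(\sigma,\bar Z)\to(0,J)$, we have

$$\frac{c_j}K\to\mathbf 1-\tfrac23(\mathbf 1^{\mathrm T}w_j)e_j,\qquad\frac{c_j^{\mathrm T}y_j}{K^2}\to\tfrac29(\mathbf 1^{\mathrm T}w_j)^2,\qquad h_j^{\mathrm T}w_j\to\frac1{\sqrt2}.$$

For suitable $\sigma$ and $\mathcal N$, the vectors $h_j$ are therefore defined, $|h_j^{\mathrm T}w_j|\le\frac34$, and $\|A_0\|_2\le1$. Clearly $A^{\mathrm T}A=I$. Since $u_j^{\mathrm T}y_j=1$ and $h_jh_j^{\mathrm T}y_j=c_j$,

$$A^{\mathrm T}Me_j=\sigma^2\big(u_j+\tfrac12(1+L_j)e_j+\tfrac12c_j\big)=\tfrac12\sigma^2K\bar Ze_j.$$

This proves (13).

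Next, $(M-AJ)_{j,0}=0$ and

$$(M-AJ)_{j,\pm}=\tfrac\sigma2L_j(1\pm h_j^{\mathrm T}w_j)\ge\sigma K/8\ge2.$$

Take $\Lambda^*$ as stated, $F^*=\delta\Lambda^*/\|\Lambda^*\|_F$ and $E^*=M-AJ-F^*$. Then $E^*_{j,\pm}\ge1$ and $A^{\mathrm T}\Lambda^*=I\in\partial\|J\|_*$, so (1) holds and $f^*>0$.

By (1) and Lemma 3, every solution has $F=F^*$, $E_{j,0}=0$ and $Z\in\mathbb S^r_+$. Its $Z$ thus satisfies (11), and Lemma 6(b) gives $Z=J$. □

Fix these $\sigma$ and $\mathcal N$, and let $\lambda=1/\sigma$. Put $\nu^*=(x^*,t\Lambda^*)$ and

$$v=\omega^{-1}(-AD,\,D,\,0),\qquad\omega=\sqrt{\eta(1+1/\tau)}\,\|D\|_F.$$

Then $v$ is a unit vector in the space of $\nu$.

**Lemma 8** *There is $C_0\ge1$, independent of $\bar Z\in\mathcal N$ and of $t,\delta\in(0,1]$, such that $z^k=\nu^k-\nu^*$ satisfies (7) and (8), for a suitable curve $\zeta$, whenever $\|z^k\|\le1$.*

*Proof* All constants below depend only on $r$, $\eta$, $\tau$ and $\sigma$.

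Take $Z(s)$ from Lemma 6. Put $E(s)=E^*-A(Z(s)-J)$ and $x(s)=(E(s),Z(s))$. Then $(x(s),F^*)$ is feasible. For small $|s|$ we have $E(s)_{j,0}=0$ and $E(s)_{j,\pm}>0$, so

$$f(x(s))=\|Z(s)\|_*+\langle\Lambda^*,E(s)\rangle=f^*+\|Z(s)\|_*-\operatorname{tr}Z(s)=f^*+O(|s|^p).$$

Lemma 4 now gives (7) with $\zeta(s)=(x(s/\omega)-x^*,0)$.

For (8) we must show that $\operatorname{dist}(z^{k+1},\mathbb Rv)=O(\varepsilon^{4/p})$, where $\varepsilon=\varepsilon_k$. Since $\|z^{k+1}\|\le1$, we may assume $\varepsilon\le1$. By (3) and (6), the quantities $\Delta\nu$, $W^k$, $F^{k+1}-F^*$ and $E^{k+1}_{j,0}$ are all $O(\varepsilon)$. The entry $(j,0)$ of $W^k$ then gives $u_j^{\mathrm T}Z^{k+1}e_j=1+O(\varepsilon)$. By Lemma 3 with $\Xi=I$, the matrix $Z^{k+1}$ is within $O(\varepsilon)$ of $\mathbb S^r_+$. Lemma 6(b) and the definition of $W^k$ yield

$$\operatorname{dist}(Z^{k+1}-J,\mathbb RD)=O(\varepsilon^{4/p}),\qquad E^{k+1}-E^*=-A(Z^{k+1}-J)+O(\varepsilon).\tag{14}$$

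It remains to estimate the multiplier. The inequality $g_k'(x^*)\le\varepsilon^2$ reads

$$\big(r-\mathbf 1^{\mathrm T}\Xi^k\mathbf 1\big)+\sum_{j,\pm}(\lambda-\Theta^k_{j,\pm})E^*_{j,\pm}\le\varepsilon^2.$$

Hence $\Theta^k_{j,\pm}=\lambda+O(\varepsilon^2)$ and $\|(\Xi^k)^{\mathrm T}\mathbf 1-\mathbf 1\|^2\le2\varepsilon^2$. Since $\mathbf 1^{\mathrm T}u_j=1$, it follows that

$$\mathbf 1^{\mathrm T}(A^{\mathrm T}\Theta^k-\Xi^k)e_j=\sigma\Theta^k_{j,0}+O(\varepsilon).$$

By (4) and Step 4, both $t(A^{\mathrm T}\Theta^k-\Xi^k)$ and $t(\Lambda^{k+1}-\Theta^k)$ are $O(\|\Delta x\|)=O(\varepsilon)$. Thus $t\Theta^k_{j,0}=O(\varepsilon)$. As $\Theta^k$ vanishes outside $\Omega$, we conclude that $t(\Lambda^{k+1}-\Lambda^*)=O(\varepsilon)$. Together with (14), this proves (8). □

### 5.4 The lower bound for ISM

We can now prove the main result.

**Theorem 2** *Let $r\ge2$, $\lambda>0$, $\delta>0$, $\eta>2$, $\theta\in(0,1)$ and an eventually constant sequence $\rho_k>0$ be given. Run Algorithm 1 from $x^0=0$, $\Lambda^0=0$ with $\tau=\theta/\|A\|_2^2$.*

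(a) *There are $A,X\in\mathbb R^{4r\times r}$ with $\operatorname{rank}A=r$, and a set $\Omega$, such that (P3) has a unique solution and $Z^k\to Z^*$ with exact order $k^{-1/(2^r-2)}$.*

(b) *There is $\lambda_0>0$, depending on the other parameters, such that for $\lambda\le\lambda_0$ the same conclusion holds for an instance with $A=X\in\mathbb R^{4r\times2r}$ of rank $r$.*

*Proof* The upper estimate follows from Theorem 1. We prove the lower estimate in three steps.

*Step 1: the normalized instance.* Use the construction of Sect. 5.3 with $\tau=\theta$ and weight $1/\sigma$. Choose $\bar s>0$ so small that $\bar Z=J+\bar sD\in\mathcal N$ and $\omega\bar s<1/(512C_0)$. This is possible because $C_0$ does not depend on $\bar Z$. Let $\pi_k=\rho_k/\rho$, and use the penalties $\pi_k/t$. We claim that there is $t_0\in(0,1]$ such that the lower estimate holds whenever $t$ and the noise level $\delta$ both lie in $(0,t_0]$.

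In terms of $\Gamma^k=t\Lambda^k$, the iteration is, for all $k\ge0$,

$$\begin{aligned}
F^{k+1}&=\operatorname{proj}_{\mathscr F}(M-Bx^k+\Gamma^k/\pi_k),&\widetilde\Gamma^k&=\Gamma^k-\pi_k(Bx^k+F^{k+1}-M),\\
x^{k+1}&=\operatorname{prox}_{(t/\pi_k)f}(x^k+B^*\widetilde\Gamma^k/\pi_k),&\Gamma^{k+1}&=\widetilde\Gamma^k-\pi_kB\Delta x.
\end{aligned}$$

For each fixed $k$, the point $\nu^k=(x^k,\Gamma^k)$ is continuous in $(t,\delta)\in[0,1]^2$.

At $t=\delta=0$, we have $F^{k+1}=0$ and the proximal map is the identity. Hence $x^k$ stays in the range of $B^*$. Once $\pi_k=1$, the component of $(Bx^k-M,\Gamma^k)$ along an eigenvector of $BB^*$ with eigenvalue $\kappa\in(0,1)$ is multiplied at each step by

$$\begin{pmatrix}1-\kappa&\kappa\\\kappa-1&1-\kappa\end{pmatrix}.$$

Both eigenvalues of this matrix have modulus $\sqrt{1-\kappa}<1$. Therefore $\Gamma^k\to0$, and $x^k$ tends to the solution of $Bx=M$ of least norm. By (13), the $Z$ component of this solution is $(1+1/\tau)^{-1}A^{\mathrm T}M=\bar Z$. Thus

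$$\nu^k-(M-AJ,\,J,\,0)\to\omega\bar s\,v.$$

The limit satisfies (9) with strict inequalities. Fix $\bar k$ such that $\pi_k=1$ for $k\ge\bar k$ and the left side at $k=\bar k$ also satisfies (9) strictly. Since $\nu^*\to(M-AJ,J,0)$ as $t,\delta\to0$, continuity gives $t_0$ such that $\nu^{\bar k}-\nu^*$ satisfies (9) for all $t,\delta\in(0,t_0]$.

By Lemma 8, we can apply Lemma 5 to the sequence starting at $\bar k$. We take its $Z$ component and use $\omega^2\le2(\eta/\tau)\|D\|_F^2$. This gives $c>0$ and numbers $s_k'$ such that, for all large $k$,

$$\|Z^k-J-s_k'D\|_F\le\frac{\sqrt2}4|s_k'|\,\|D\|_F,\qquad|s_k'|\ge c\,k^{-1/(p-2)}.\tag{15}$$

The claim follows.

*Step 2: scaling.* We return to the given parameters, and mark the normalized quantities by hats. For $a,b>0$, put $A=a\hat A$ and $X=b\hat X$. The substitution

$$Z=(b/a)\hat Z,\qquad E=b\hat E,\qquad F=b\hat F,\qquad\Lambda=\hat\Lambda/a$$

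turns Algorithm 1 for $(A,X)$ into Algorithm 1 for $(\hat A,\hat X)$ with

$$\hat\lambda=a\lambda,\qquad\hat\delta=\delta/b,\qquad\hat\rho_k=ab\rho_k,\qquad\hat\tau=a^2\tau=\theta.$$

Take $a=1/(\sigma\lambda)$. Then Step 1 applies as soon as

$$\delta/b\le t_0,\qquad 1/(ab\rho)\le t_0.\tag{16}$$

This holds for large $b$, which proves (a).

*Step 3: the data as the dictionary.* Take $b=a/\|\hat Z_0\|_2$. Both $a$ and $b$ tend to infinity as $\lambda\to0$, so (16) holds for all $\lambda\le\lambda_0$, for some $\lambda_0>0$. Now $X=AZ_0$, where $Z_0=(b/a)\hat Z_0$ has spectral norm one. Put

$$Q=\big[Z_0,\ (I-Z_0Z_0^{\mathrm T})^{1/2}\big],\qquad A'=X'=AQ.$$

Keep the same $\Omega$, so that the $r$ new columns are unobserved. Since $QQ^{\mathrm T}=I$, the matrix $A'$ has rank $r$ and $\|A'\|_2=\|A\|_2$.

The isometry $Z\mapsto Q^{\mathrm T}[Z,0]$ commutes with singular value thresholding. By induction, the iterates of the new instance are therefore $Q^{\mathrm T}[Z^k,0]$, $[E^k,0]$, $[F^k,0]$ and $[\Lambda^k,0]$. The same maps preserve (1), and $A'^{\mathrm T}[\Lambda^*,0]=Q^{\mathrm T}[I,0]$. By Lemma 3, every optimal $Z'$ has the form $Q^{\mathrm T}[S,0]$, so uniqueness is inherited from the instance of Step 2. This proves (b). □

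**Remark 2** In part (a), the affinity matrix also converges with exact order $k^{-1/(2^r-2)}$. In [10] it is the entrywise square of $T(Z)=(ZZ^{\mathrm T})^{1/2}$. The map $T$ is $\sqrt2$-Lipschitz in the Frobenius norm [1] and fixes $\alpha(s)\alpha(s)^{\mathrm T}=J+sD+O(s^2)$. In the normalized instance, (15) thus gives

$$\|T(Z^k)-J\|_F\ge\tfrac12|s_k'|\,\|D\|_F-O(|s_k'|^2).$$

Entrywise squaring is bi-Lipschitz near $J$, so the assertion follows.

### 5.5 Alternating projections

Suppose that an affine subspace of $\mathbb S^r$ meets $\mathbb S^r_+$ with singularity degree $\ell\ge1$. Drusvyatskiy et al. [6] proved that alternating projections between the two sets converge at the rate $O(k^{-1/(2^{\ell+1}-2)})$. Let $\mathcal L$ be the set of symmetric solutions of (11).

**Theorem 3** *Let $r\ge2$ and $S^0=J+\bar sD$ with $\bar s\ne0$ sufficiently small. Then the sequence $S^{k+1}=\operatorname{proj}_{\mathcal L}(\operatorname{proj}_{\mathbb S^r_+}(S^k))$ converges to $J$ with exact order $k^{-1/(2^r-2)}$. The singularity degree is $r-1$, so the rate of [6] is attained for every $\ell\ge1$.*

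*Proof* Put $\phi=\operatorname{dist}(\cdot,\mathbb S^r_+)^2$, $P=\operatorname{proj}_{\mathbb S^r_+}(S^k)$ and $N=S^k-P$. For $Y\in\mathcal L$, the two projections satisfy

$$\begin{aligned}
\|P-Y\|_F^2&\ge\|S^{k+1}-Y\|_F^2+\phi(S^{k+1}),\\
\|S^k-Y\|_F^2&\ge\|P-Y\|_F^2+\|N\|_F^2-2\|N\|_F\sqrt{\phi(Y)}\ge\|P-Y\|_F^2-\phi(Y).
\end{aligned}$$

Hence

$$\|S^{k+1}-Y\|_F^2\le\|S^k-Y\|_F^2+\phi(Y)-\phi(S^{k+1}).\tag{17}$$

We apply Lemma 5 with $t=1$, $z^k=S^k-J$ and $v=D/\|D\|_F$. By Lemma 6(a), the curve $Y(s)=\operatorname{proj}_{\mathcal L}(\alpha(s)\alpha(s)^{\mathrm T})$ satisfies $Y(s)=J+sD+O(s^2)$ and $\phi(Y(s))=O(|s|^p)$. Thus (17) gives (7). Taking $Y=J$ in (17) and applying Lemma 6(b) to $\operatorname{proj}_{\mathbb S^r_+}(S^{k+1})$ gives (8). Condition (9) holds for small $\bar s\ne0$. This proves the lower estimate.

Each facial reduction step lowers the order of the semidefinite face, and the intersection contains $J\ne0$. Hence $\ell\le r-1$. Also $\ell\ge1$, because the intersection is $\{J\}$ and $J$ is singular. The rate of [6] now gives the upper estimate, and comparison with the lower estimate forces $\ell=r-1$. □

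## 6 Conclusion

We have determined the best rate, in terms of the rank of the dictionary, that can be added to the convergence theorem of Liang, Bai and Lin. Under their step size conditions, with $0<\delta<\|P_\Omega(X)\|_F$ and an eventually constant penalty, the error is $O(k^{-1/(2^r-2)})$ for rank $r\ge2$. For every such choice of the parameters, some instance attains this order from the zero starting point. The same criterion shows that the known rate of alternating projections is sharp for every positive singularity degree.

The results are asymptotic, and their constants depend on the instance. The slow instances violate strict complementarity, under which Theorem 1 gives linear convergence, so they do not conflict with the good performance reported in [10]. Our example with $A=X$ requires a small $\lambda$ and uses the complete matrix as the dictionary, including its unobserved rows and columns. We have not determined the sharp exponent for $A=X$ with large $\lambda$, or for the zero-filled dictionary $A=P_\Omega(X)$.
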